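# A weight-free connection from loss flatness to compressed neural representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Recanatesi and Shea-Brown bounded the Local Volumetric Ratio (LVR) and the Maximum Local Sensitivity (MLS) of an interpolating network by its sharpness, the trace of the loss Hessian. Their bounds contain weight norms, so they leave open whether flatness by itself forces compression. We answer this question for fully connected ReLU networks without biases. If the training inputs lie in no closed halfspace through the origin, then sharpness and the data alone bound LVR, MLS and Local Dimensionality, at every depth and width.

The bound on MLS is sharp. For unit-norm data and depth $L\ge3$, the largest MLS among solutions whose sharpness is within a factor $1+\Delta$ of the minimum is
$$(1+\Delta/p_*)^{L/2},$$
up to constants that depend only on the inputs. Here $p_*$ is the smallest fraction of the inputs in an open halfspace through the origin. If $p_*=0$, MLS is unbounded for every $\Delta>0$. As $\Delta\to0$, LVR is $O(\Delta^{(N-1)/2})$ for $N\ge2$ outputs and Local Dimensionality is $1+O(\Delta)$. Both exponents are optimal.

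## 1 Introduction

Noisy training is drawn to minima with a small Hessian trace (Damian et al., 2021; Wu & Su, 2023), yet such minima need not generalize (Wen et al., 2023). One would therefore like to know which properties of a network flatness does guarantee. Ma & Ying (2021) showed that gradients with respect to the first-layer weights control gradients with respect to the input. Chen et al. (2026) developed this into bounds on the compression of representations, and Dherin et al. (2022) gave a version that collects a contribution from every layer.

All of these inequalities involve weight norms. As Chen et al. point out, a decrease in sharpness could be cancelled by growth of the weights. They also argue that local dimensionality, being a ratio of eigenvalues, is not bounded by sharpness, and they propose using the data distribution to tighten their bounds.

The weight-free results we know of concern shallow or linear models. In two-layer bias-free networks on isotropic inputs, sharpness bounds the path norm and hence the Lipschitz constant (Wu & Su, 2023; Wen et al., 2023). In deep linear networks it bounds a nuclear norm under a restricted isometry assumption (Gatmiry et al., 2023). For deep nonlinear networks, MacDonald et al. (2023) link the Hessian to the input Jacobian through an ansatz, and the low-dimensionality results of Jacot (2023) assume a bound on the parameter norm.

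We remove the weights at every depth, using the fact that the network fits nonzero targets. A large first-layer activation must be scaled down again before it reaches the output, and doing so costs sharpness. Our contributions are as follows.

1. **Compression bounds without weight norms.** We bound MLS, LVR and Local Dimensionality in terms of sharpness, depth and the training set only (Theorem 3.6).
2. **Matching lower bounds.** For unit-norm data and $L\ge3$, we determine the worst-case MLS up to constants that depend only on the inputs. The condition on the inputs is necessary as well as sufficient (Theorem 4.2).
3. **Bounds that vanish at the flattest minima.** Part of the sharpness is spent on fitting the targets, and only the excess is available for additional directions of the Jacobian. This strengthens the LVR and MLS bounds of Chen et al. without any halfspace condition (Propositions 3.2–3.4).
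4. **A network-wide bound.** Sharpness controls the normalized sensitivity and dimensionality of the output with respect to all hidden layers at once (Proposition 3.8).

**On scope.** Our main results concern a narrower class of networks than Chen et al. consider. Some restriction is needed, because a first-layer bias already rules out a weight-free bound for ReLU networks (Section 4.2). We make no claims about convolution or attention, and we report no experiments.

**Paper organization.** Section 2 fixes notation and recalls the earlier bounds. Section 3 states the new bounds, and Section 4 shows that they are tight. Section 5 discusses training and generalization. The proofs are in the appendices.

## 2 Background and setup

Let $\phi(t)=\max(t,0)$. A network $f:\mathbb R^M\to\mathbb R^N$ of depth $L\ge2$ is defined by
$$x^1=x,\qquad z^l=W_lx^l,\qquad x^{l+1}=\phi(z^l),\qquad f(x)=z^L .$$
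We assume $M\ge2$ and $N\le M$. The hidden widths are arbitrary, and $W=W_1$. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

The training set consists of pairs $(x_i,y_i)$, $i=1,\dots,n$, of nonzero vectors. The loss is $\frac1{2n}\sum_i\|f(x_i)-y_i\|^2$. Put
$$x_{\min}=\min_i\|x_i\|,\qquad y_{\min}=\min_i\|y_i\|,\qquad \chi=\Big(\frac1n\sum_i\|x_i\|^{-2}\Big)^{1/2}.$$
The data are *unit-norm* if $\|x_i\|=\|y_i\|=1$ for all $i$. Normalized inputs with one-hot or $\pm1$ targets are an example.

An *interpolation solution* is a parameter $\theta=(W_1,\dots,W_L)$ such that $f(x_i)=y_i$ for all $i$ and no hidden preactivation is zero on a training input. The second condition makes the loss smooth near $\theta$. Let $B_i^l=\partial f/\partial z^l$ at $x_i$. The trace of the Hessian is then
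$$S=\frac1n\sum_i s_i,\qquad s_i=\|\nabla_\theta f(x_i)\|_F^2=\sum_{l=1}^L\|B_i^l\|_F^2\,\|x_i^l\|^2 .\tag{1}$$

Abbreviate $B_i=B_i^1$ and $h_i=\phi(Wx_i)$. The input Jacobian at $x_i$ is $J_i=B_iW$. The three compression metrics of Chen et al. are
$$\mathrm{MLS}=\frac1n\sum_i\|J_i\|_2,\qquad \mathrm{LVR}=\frac1n\sum_i\sqrt{\det(J_iJ_i^T)},\qquad D=\frac1n\sum_i\mathrm{PR}(J_i),$$
where $\mathrm{PR}=(\sum_k\sigma_k^2)^2/\sum_k\sigma_k^4\ge1$ is the participation ratio and $D$ is the Local Dimensionality. Their main bounds read
$$\mathrm{LVR}\le\frac{\|W\|_2^N}{n}\Big(\sum_i\|x_i\|^{-2N}\Big)^{1/2}\Big(\frac{nS}{N}\Big)^{N/2},\qquad \mathrm{MLS}\le\|W\|_2\,\chi\sqrt S .\tag{2}$$

## 3 From excess sharpness to compression of representations

Define
$$m_i=\big(N\|x_i\|^2\|y_i\|^{2(L-1)}\big)^{1/L},\qquad \bar m=\frac1n\sum_i m_i,\qquad \mu_i=\frac{m_i}{n\bar m}.$$
We call $S_0=L\bar m$ the **sharpness floor** and $\Delta=S/S_0-1$ the **excess sharpness**. For unit-norm data, $S_0=LN^{1/L}$ and the probability measure $\mu$ is uniform.

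**Lemma 3.1.** *At an interpolation solution, $J_ix_i=y_i$ and $B_i=y_ih_i^T/\|h_i\|^2+E_i$ with $E_ih_i=0$. Moreover,*
$$s_i\ge\|x_i\|^2\|B_i\|_F^2+(L-1)\big(N\|y_i\|^{2(L-2)}\|h_i\|^2\big)^{1/(L-1)},\tag{3}$$
$$\|x_i\|^2\|E_i\|_F^2\le s_i-Lm_i,\qquad \|x_i\|\,\|B_i\|_F\le\sqrt{m_i}+\sqrt{s_i-Lm_i}.\tag{4}$$
*In particular, $\Delta\ge0$.*

The proof, in Appendix A, applies the AM–GM inequality across layers, as Gatmiry et al. (2023) do for linear networks. For scalar outputs the floor itself is due to Wen et al. (2023). Our bounds come from the remainder terms.

### 3.1 Excess sharpness bounds local volume and sensitivity

By (4), each Jacobian is a rank-one matrix plus a term controlled by the excess sharpness. The volume must therefore collapse as $S$ approaches $S_0$.

**Proposition 3.2.** *At an interpolation solution with $N\ge2$,*
$$\mathrm{LVR}\le\frac{\|W\|_2^N}{n\,x_{\min}^N}\Big(\frac{nS}N\Big)^{N/2}\min\Big\{1,\ \sqrt{eN}\Big(1-\frac{S_0}S\Big)^{(N-1)/2}\Big\}.$$

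**Proposition 3.3.** *At an interpolation solution,*
$$\mathrm{MLS}\le\|W\|_2\,\chi\,\min\big\{\sqrt S,\ \sqrt{S_0/L}+\sqrt{S-S_0}\big\}.$$

Both are proved in Appendix B, and neither is ever weaker than (2). For inputs of equal norm, the first gains a factor of at least $\sqrt n$. At $S=S_0$ it gives $\mathrm{LVR}=0$, while the second gains a factor $\sqrt L$. The first entry of each minimum is valid for any network with a dense first layer, whatever its activations and biases.

### 3.2 Local dimensionality is also bounded by sharpness

The participation ratio ignores the scale of the Jacobian. Interpolation supplies the missing scale, since $J_ix_i=y_i$ gives $\sigma_1(J_i)\ge\|y_i\|/\|x_i\|$.

**Proposition 3.4.** *At an interpolation solution, $D\le1+3\|W\|_F^2(S-S_0)/y_{\min}^2$.*

The proof is also in Appendix B.

### 3.3 The geometry of the data replaces the weight norm

To remove $W$, we need a large first-layer unit to be strongly active on some of the training inputs. The following quantities measure this.

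**Definition 3.5.** The **halfspace depth** of the training inputs is
$$p_*=\min_{\|u\|=1}\mu\{i:\ u\cdot x_i>0\}.$$
For $0<p<1$, their **trimmed activation** $\kappa(p)\ge0$ is given by
$$\kappa(p)^2=\min_{Z:\ \mu(Z)>1-p}\ \min_{\|u\|=1}\ \frac1{|Z|}\sum_{i\in Z}\phi\Big(\frac{u\cdot x_i}{\|x_i\|}\Big)^2,$$
where $Z$ ranges over subsets of $\{1,\dots,n\}$.

By definition, $\kappa(p)>0$ exactly when $p\le p_*$. Also $p_*>0$ exactly when no closed halfspace through the origin contains all the inputs. This requires $n>M$, and it holds whenever the inputs have mean zero and span $\mathbb R^M$. The number $p_*$ is the depth of the origin in the sense of Tukey (1975), taken with open halfspaces. Liang et al. (2025) use halfspace depth to study generalization of stable two-layer networks.

We can now state the main result. Let $R^2=\max_i\bar m\|y_i\|^2/m_i$, which equals $1$ for unit-norm data.

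**Theorem 3.6.** *Let $0<p\le p_*$. For an interpolation solution of any depth $L\ge2$ and any widths, set*
$$\Gamma=\frac{\sqrt e\,R}{\kappa(p)}\Big(1+\frac\Delta p\Big)^{L/2}.$$
*Then*
$$\frac1n\sum_i\|x_i\|^2\|J_i\|_*^2\le\Gamma^2,\qquad \frac1n\sum_i\|x_i\|^2\Big(\sum_{k\ge2}\sigma_k(J_i)\Big)^2\le L\Delta\,\Gamma^2.\tag{5}$$
*Consequently,*
$$\mathrm{MLS}\le\chi\,\Gamma,\qquad D\le1+\frac{3L\Delta\,\Gamma^2}{y_{\min}^2},$$
*and, for $N\ge2$,*
$$\mathrm{LVR}\le\frac{n^{N/2-1}}{x_{\min}^N}\Big(\frac\Gamma N\Big)^N\min\big\{1,\ eN(L\Delta)^{(N-1)/2}\big\}.$$

The proof is given in Appendix C. The parameters enter the right-hand sides only through $S$. For isotropic inputs the constant is explicit, and a number of samples linear in the dimension is enough.

**Corollary 3.7.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1/2$, $0<\rho<1$ and $n\ge C\varepsilon^{-2}(M+\log(1/\rho))$. Draw the inputs independently and uniformly from the unit sphere. With probability at least $1-\rho$, for all unit-norm targets, depths and widths, every interpolation solution satisfies*
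$$\mathrm{MLS}\le\Gamma\le9\,\varepsilon^{-3/2}\sqrt M\,\Big(1+\frac{2\Delta}{1-2\varepsilon}\Big)^{L/2},$$
*where $\Gamma$ is taken at $p=\frac12-\varepsilon$.*

For $L=2$ and $N=1$, this has the same order as the MLS bound implied by the path-norm estimate of Wu & Su (2023).

### 3.4 Sharpness bounds compression across all hidden layers

Chen et al. also study Network MLS, which sums the sensitivities to all intermediate representations. It includes perturbations of inactive units and, for that reason, has no weight-free bound (Section 4.2). A small change in the input moves only the active units, and $B_i^l$ is the Jacobian with respect to these. We therefore consider the normalized sensitivity
$$r_{i,l}=\|B_i^l\|_F^2\,\|x_i^{l+1}\|^2/\|y_i\|^2,\qquad 1\le l<L.$$

**Proposition 3.8.** *At an interpolation solution, $1\le\mathrm{PR}(B_i^l)\le r_{i,l}^2$ and*
$$\sum_i\mu_i\sum_{l=1}^{L-1}\log r_{i,l}\le L\log(1+\Delta).$$

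The proof is in Appendix A and needs no assumption on $p_*$. Thus the geometric mean of $\mathrm{PR}(B_i^l)$ over layers and $\mu$-weighted samples is at most $(1+\Delta)^{2L/(L-1)}$.

### 3.5 Relation to reparametrization and to other settings

Rescaling adjacent layers changes $S$ without changing $f$ (Dinh et al., 2017). The left-hand sides in Theorem 3.6 depend only on $f$. Hence $S$ may be replaced there by its infimum over all depth-$L$ interpolation solutions that represent $f$, which is a reparametrization-invariant quantity.

Exact interpolation is not essential for the upper bounds. A parameter with nonzero preactivations and outputs interpolates its own outputs. The bounds then apply with $y_i$ replaced by $f(x_i)$ and with $S$ defined by (1), the approximate sharpness measured by Chen et al.

The weight-free MLS bound also extends to leaky ReLU. There it allows a first-layer bias and needs no halfspace condition (Appendix C.3).

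## 4 Tightness of the bounds

### 4.1 The layerwise inequality is exact from depth three on

Call a first layer $W$ *separating* if three conditions hold:

- No entry of any $Wx_i$ is zero.
- Every $h_i$ is nonzero.
- For all $i\ne j$, some unit is active on $x_j$ and inactive on $x_i$.

For such a layer, (3) is the only constraint that sharpness places on the Jacobians.

**Proposition 4.1.** *Let $L\ge3$ and let $W$ be separating. Let $B_1,\dots,B_n$ be any matrices such that $B_ih_i=y_i$ and the columns of $B_i$ at units inactive on $x_i$ vanish. For every $\varepsilon>0$ there is an interpolation solution with first layer $W$ and $B_i^1=B_i$, for which the two sides of (3) differ by at most $\varepsilon$ for every $i$. Its other hidden layers have width at most $n(N+1)$. If all $E_i$ vanish, one can take $\varepsilon=0$.*

The construction is in Appendix D. It assigns separate units to each sample, as do the memorizing solutions of Wen et al. (2023). The additional steps are to separate the samples without biases and to prescribe the Jacobians at vanishing cost in the later layers.

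### 4.2 The worst-case sensitivity at each level of sharpness

Let $\mathcal M(\delta)$ be the supremum of MLS over all depth-$L$ interpolation solutions, of any widths, with $\Delta\le\delta$.

**Theorem 4.2.** *Let $L\ge3$, and let the data be unit-norm with distinct inputs.*

1. *The minimum sharpness of an interpolation solution is exactly $S_0$.*
2. *If $p_*>0$, then for every $\delta\ge0$,*
$$\frac12\sqrt{\frac{p_*}n}\,\Big(1+\frac\delta{p_*}\Big)^{L/2}\le\mathcal M(\delta)\le\frac{\sqrt e}{\kappa(p_*)}\Big(1+\frac\delta{p_*}\Big)^{L/2}.$$
3. *If $p_*=0$, then $\mathcal M(\delta)=\infty$ for every $\delta>0$.*
4. *If $(1+\delta)^L\ge8$, then $\mathcal M(\delta)\ge\frac1{12}\sqrt M\,(1+\delta)^{L/2}$.*
5. *If $N\ge2$ and $0<L\delta\le2$, then some interpolation solution with $\Delta\le\delta$ has*
$$\mathrm{LVR}=\Big(\frac{L\delta}{2(N-1)}\Big)^{(N-1)/2},\qquad D\ge1+\frac{L\delta}2.$$

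The proof is given in Appendix E. The constants in part 2 do not depend on $L$, $N$, $\delta$ or the targets. So neither the exponent $L/2$ nor the base $1+\Delta/p_*$ in Theorem 3.6 can be lowered. Part 4 shows that the factor $\sqrt M$ in Corollary 3.7 is needed. Part 5 shows that the exponents of $\Delta$ for LVR and $D-1$ are optimal as $\Delta\to0$.

Two further limits explain our choice of setting. First, the construction in Appendix D puts arbitrarily large weights on inactive units at no cost in sharpness. Network MLS is therefore unbounded even at $S=S_0$. Second, a first-layer bias amounts to using the inputs $(x_i,1)$, which have $p_*=0$. The resulting failure can already be read off from Wen et al. (2023). Their two-layer memorizing networks with bias are flattest for every small value of a parameter $\epsilon$, and have input gradients of norm $|y_i|/\epsilon$.

## 5 Discussion: connection to training and generalization

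Chen et al. observed that larger learning rates produce more compressed representations. Theorem 3.6 gives a guarantee in this direction that does not require tracking the weights. For scalar outputs, Wu & Su (2023) prove that an interpolation solution that is linearly stable for single-sample SGD with learning rate $\eta$ has $S\le2/\eta$. For unit-norm data with $p_*>0$ we have $S_0=L$, so every such solution obeys
$$\mathrm{MLS}\le\frac{\sqrt e}{\kappa(p_*)}\Big(1+\frac1{p_*}\Big(\frac2{\eta L}-1\Big)\Big)^{L/2}.$$

Our bounds concern derivatives at the training inputs, and they do not imply generalization. Indeed, by Theorem 4.2 the floor is reached for every choice of unit-norm targets, including random labels.

## 6 Summary and Conclusion

For deep bias-free ReLU networks on unit-norm data, sharpness alone bounds local sensitivity exactly when the inputs surround the origin. Halfspace depth then fixes the worst-case growth, and excess sharpness controls how volume and dimensionality collapse. We leave open the corresponding questions for shared weights and for the largest Hessian eigenvalue.

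## Appendix A. Proof of Lemma 3.1 and Proposition 3.8

Fix a sample and drop the index $i$. Let $P^l$ be the diagonal $0/1$ matrix of the active units in hidden layer $l$. For $l<L$,
$$B^l=W_LP^{L-1}\cdots W_{l+1}P^l,\qquad x^{l+1}=P^lz^l.$$
Hence $B^lx^{l+1}=B^lz^l=y$. It follows that $x^{l+1}\ne0$, that $r_l\ge1$, and that $Jx=B^1z^1=y$. The matrix $E=B-yh^T/\|h\|^2$ satisfies $Eh=0$, so
$$\|B\|_F^2=\|y\|^2/\|h\|^2+\|E\|_F^2.\tag{6}$$

Put $\lambda_l=\|B^l\|_F\|x^l\|$, so that $s=\sum_l\lambda_l^2$. Since $B^L=I_N$, pairing $B^l$ with $x^{l+1}$ gives
$$\prod_{l=2}^L\lambda_l^2=N\|h\|^2\|y\|^{2(L-2)}\prod_{l=2}^{L-1}r_l,\qquad \prod_{l=1}^L\lambda_l^2=m^L\prod_{l=1}^{L-1}r_l.\tag{7}$$
Applying AM–GM to $\lambda_2^2,\dots,\lambda_L^2$ proves (3).

Let $q=(N\|y\|^{2(L-2)}\|h\|^2)^{1/(L-1)}$. By (3), (6) and AM–GM,
$$s-\|x\|^2\|E\|_F^2\ge\frac{\|x\|^2\|y\|^2}{\|h\|^2}+(L-1)q\ge Lm.$$
Next, (7) and AM–GM give $\sum_l\lambda_l\ge L\sqrt m$. Therefore
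$$(\lambda_1-\sqrt m)^2\le\sum_l(\lambda_l-\sqrt m)^2\le s-Lm.$$
This proves (4) and the lemma.

For Proposition 3.8, the identity $B^lx^{l+1}=y$ gives $\sigma_1(B^l)\ge\|y\|/\|x^{l+1}\|$. Thus
$$\mathrm{PR}(B^l)\le\|B^l\|_F^4/\sigma_1(B^l)^4\le r_l^2.$$
By (7) and AM–GM, $\sum_l\log r_{i,l}\le L\log(s_i/(Lm_i))$. Average with the weights $\mu_i$ and apply Jensen's inequality, using $\sum_i\mu_is_i/(Lm_i)=S/S_0$. ∎

## Appendix B. Proof of Propositions 3.2–3.4

We use two elementary facts. First, for nonnegative vectors $v,v'$ and $N\ge2$,
$$\sum_iv_i(v_i')^{N-1}\le\|v'\|_\infty^{N-2}\sum_iv_iv_i'\le\|v\|\,\|v'\|^{N-1}.\tag{8}$$
Second, if $X-Y$ has rank at most one, Weyl's inequality gives $\sigma_{k+1}(X)\le\sigma_k(Y)$.

*Proof of Proposition 3.2.* We have $\sqrt{\det(J_iJ_i^T)}\le\|W\|_2^N\prod_{k\le N}\sigma_k(B_i)$. Since $\|x_i\|^2\|B_i\|_F^2\le s_i$, AM–GM gives
$$\|x_i\|^N\prod_{k\le N}\sigma_k(B_i)\le(s_i/N)^{N/2}.$$
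By (8), the sum over $i$ is at most $(nS/N)^{N/2}$. This gives the first entry of the minimum.

By Weyl's inequality and (4), $\|x_i\|^2\sum_{k\ge2}\sigma_k(B_i)^2\le s_i-Lm_i$. Applying AM–GM to these $N-1$ singular values only,
$$\|x_i\|^N\prod_{k\le N}\sigma_k(B_i)\le\sqrt{s_i}\,\Big(\frac{s_i-Lm_i}{N-1}\Big)^{(N-1)/2}.$$
By (8), the sum over $i$ is at most $n^{N/2}\sqrt S\,\big((S-S_0)/(N-1)\big)^{(N-1)/2}$. The second entry follows from $N^N/(N-1)^{N-1}\le eN$. ∎

*Proof of Proposition 3.3.* As in Chen et al., Cauchy–Schwarz gives
$$\mathrm{MLS}\le\|W\|_2\,\chi\Big(\frac1n\sum_i\|x_i\|^2\|B_i\|_F^2\Big)^{1/2}.$$
The last factor is at most $\sqrt S$ by (1). It is at most $\sqrt{\bar m}+\sqrt{S-S_0}$ by (4) and Minkowski's inequality. ∎

*Proof of Proposition 3.4.* Let $\tau_i=\sum_{k\ge2}\sigma_k(J_i)$. Weyl's inequality gives $\tau_i\le\|E_iW\|_*\le\|E_i\|_F\|W\|_F$. So by (4),
$$\frac1n\sum_i\|x_i\|^2\tau_i^2\le\|W\|_F^2(S-S_0).\tag{9}$$
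For the singular values of $J_i$, put $\zeta=\sum_{k\ge2}\sigma_k^2/\sigma_1^2$. Then both $\zeta\le(\tau_i/\sigma_1)^2$ and $\zeta\le\tau_i/\sigma_1$. Hence
$$\mathrm{PR}(J_i)\le(1+\zeta)^2\le1+3\tau_i^2/\sigma_1^2\le1+3\|x_i\|^2\tau_i^2/\|y_i\|^2.\tag{10}$$
Average over $i$ and use (9). ∎

## Appendix C. Proof of the weight-free bounds

### C.1 Proof of Theorem 3.6

Write $\kappa=\kappa(p)$, $\hat x_i=x_i/\|x_i\|$ and $a=1+\Delta/p\ge1$.

**Step 1: a large first layer is visible on a set of mass $p$.** Let
$$H=\{i:\ \|\phi(W\hat x_i)\|\ge\kappa\|W\|_F\}.$$
We claim that $\mu(H)\ge p$. Otherwise the complement $Z$ of $H$ has $\mu(Z)>1-p$. Applying Definition 3.5 to each row $w_j$ of $W$ gives
$$\frac1{|Z|}\sum_{i\in Z}\|\phi(W\hat x_i)\|^2=\sum_j\frac1{|Z|}\sum_{i\in Z}\phi(w_j\cdot\hat x_i)^2\ge\kappa^2\|W\|_F^2.$$
But $\|\phi(W\hat x_i)\|^2<\kappa^2\|W\|_F^2$ for every $i\in Z$, a contradiction.

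**Step 2: the cost of one sample.** Define
$$b_i=\frac{\|x_i\|^2\|B_i\|_F^2}{m_i},\qquad t_i=\frac{m_i\|\phi(W\hat x_i)\|^2}{\|y_i\|^2},\qquad c_i=\frac{s_i}{m_i}-L,\qquad T=\frac{\bar m\kappa^2\|W\|_F^2}{R^2}.$$
Then $b_it_i=r_{i,1}\ge1$ and $\sum_i\mu_ic_i=L\Delta$. Also $t_i\ge T$ for $i\in H$. Dividing (3) by $m_i$ gives
$$c_i\ge b_i+(L-1)t_i^{1/(L-1)}-L.$$
In particular,
$$c_i\ge pb_i+(L-1)T^{1/(L-1)}-L\qquad(i\in H).\tag{11}$$
For every $i$ we have $(L-1)t_i^{1/(L-1)}\ge L-1+\log t_i\ge L-1-\log b_i$. Thus
$$c_i\ge b_i-1-\log b_i\ge0.$$
Using $\log((1-p)b_i)\le(1-p)b_i-1$, we also get
$$c_i\ge pb_i+\log(1-p)\qquad(\text{all }i).\tag{12}$$

**Step 3: averaging.** Set $\nu_i=p\mu_i/\mu(H)$ for $i\in H$, and $\nu_i=0$ otherwise. By Step 1, $0\le\nu_i\le\mu_i$, and $\sum_i\nu_i=p$. Add (11) with weights $\nu_i$ to (12) with weights $\mu_i-\nu_i$. With $\bar b=\sum_i\mu_ib_i$, this gives
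$$L\Delta\ge p\bar b+p\big((L-1)T^{1/(L-1)}-L\big)+(1-p)\log(1-p).$$
Since $(1-p)\log(1-p)\ge-p$, we obtain
$$\bar b+(L-1)T^{1/(L-1)}\le La+1.$$
By AM–GM, $\bar b\,T\le(a+1/L)^L\le e\,a^L$. Now $\|J_i\|_*\le\|B_i\|_F\|W\|_F$, so
$$\frac1n\sum_i\|x_i\|^2\|J_i\|_*^2\le\|W\|_F^2\,\bar m\,\bar b=\frac{R^2}{\kappa^2}\,\bar b\,T\le\Gamma^2.$$

Repeat the averaging with $c_i\ge0$ in place of (12), dropping the term $pb_i$ from (11). This gives $(L-1)T^{1/(L-1)}\le La$, so $T\le e\,a^{L-1}$ and $\bar m\|W\|_F^2\le\Gamma^2$. Since $S-S_0=\bar mL\Delta$, the second inequality in (5) follows from (9).

**Step 4: the three metrics.** The MLS bound follows from (5) and Cauchy–Schwarz. The bound on $D$ follows from (5) and (10). For LVR, AM–GM gives
$$\prod_{k\le N}\sigma_k(J_i)\le\min\Big\{\Big(\frac{\|J_i\|_*}N\Big)^N,\ \|J_i\|_*\Big(\frac{\tau_i}{N-1}\Big)^{N-1}\Big\}.$$
Multiply by $\|x_i\|^N$ and sum over $i$ using (8) and (5). The sum is at most
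$$n^{N/2}\,\Gamma^N\min\big\{N^{-N},\ (L\Delta)^{(N-1)/2}(N-1)^{-(N-1)}\big\}.$$
Divide by $n\,x_{\min}^N$ and use $N^N/(N-1)^{N-1}\le eN$. ∎

### C.2 Proof of Corollary 3.7

We use a small-ball argument in the manner of Koltchinskii & Mendelson (2015). Let $x$ be uniform on the sphere and $u$ a unit vector. For $0<t\le1$,
$$\Pr(0\le u\cdot x<t)\le t\sqrt M.$$
Indeed, for $M\ge3$ the density of $u\cdot x$ is at most $\sqrt{M/(2\pi)}$, and for $M=2$ the probability is $\arcsin(t)/\pi\le t/2$. Taking $t=\varepsilon/(3\sqrt M)$ gives $\Pr(u\cdot x\ge t)\ge\frac12-\frac\varepsilon3$.

For a class of VC dimension $d$, with probability at least $1-\rho$, all empirical frequencies are within $\varepsilon/3$ of their probabilities once $n\ge C'\varepsilon^{-2}(d+\log(1/\rho))$, where $C'$ is absolute (Shalev-Shwartz & Ben-David, 2014, Theorem 6.8). Halfspaces have $d=M+1$.

On this event, every unit vector $u$ has at least $(\frac12-\frac{2\varepsilon}3)n$ inputs with $u\cdot x_i\ge t$. Any set $Z$ with $|Z|>(\frac12+\varepsilon)n$ contains at least $\varepsilon n/3$ of them. Hence
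$$\kappa(\tfrac12-\varepsilon)^2\ge\varepsilon t^2/3=\varepsilon^3/(27M).$$
In particular $\frac12-\varepsilon\le p_*$. Apply Theorem 3.6 and note that $\sqrt{27e}<9$. ∎

### C.3 Adaptation to leaky ReLU

Let $\phi(t)=\max(t,\alpha t)$ with $0<\alpha\le1$. We still have $B^lz^l=y$, and now $\|x^{l+1}\|\ge\alpha\|z^l\|$. Hence $\|B^l\|_F\|x^{l+1}\|\ge\alpha\|y\|$.

The proofs of (3) and of the first inequality in (5) use only (1), the inequalities $r_{i,l}\ge1$, and positive homogeneity of $\phi$. They therefore apply with $\|y_i\|$ replaced by $\alpha\|y_i\|$ throughout, including in $m_i$, $S_0$ and $R$, and with $\kappa$ defined by the new $\phi$. This gives $\mathrm{MLS}\le\chi\Gamma$ whenever $\kappa(p)>0$.

If the inputs span $\mathbb R^M$, then $\kappa(p)>0$ for $p\le\min_i\mu_i$, because only $Z=\{1,\dots,n\}$ is then allowed. A first-layer bias is covered by using the inputs $(x_i,1)$. These span $\mathbb R^{M+1}$ whenever the $x_i$ affinely span $\mathbb R^M$.

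## Appendix D. Proof of Proposition 4.1

Put $\hat h_i=h_i/\|h_i\|$, and let $E_{i,k}$ be the $k$-th row of $E_i=B_i-y_ih_i^T/\|h_i\|^2$. These vectors are supported on the units active on $x_i$, and $E_{i,k}\cdot h_i=0$. Set
$$q_i=\big(N\|y_i\|^{2(L-2)}\|h_i\|^2\big)^{1/(L-1)},\qquad g_i=\|y_i\|/\sqrt{q_i}.$$
Fix $\xi>0$. Each hidden layer $2,\dots,L-1$ has units $(i,k)$ for $1\le i\le n$ and $0\le k\le N$. The units with first index $i$ form group $i$.

*Layer 2.* Unit $(i,0)$ has incoming weights $g_i\hat h_i$. For $k\ge1$, unit $(i,k)$ has incoming weights $\xi^{-1}E_{i,k}+\xi\hat h_i$. In addition, every unit of group $i$ receives the weight $-\Lambda$ from each first-layer unit that is inactive on $x_i$.

On $x_i$, the preactivations in group $i$ are $g_i\|h_i\|$ and $\xi\|h_i\|$, which are positive. On $x_j$ with $j\neq i$, some unit carrying the weight $-\Lambda$ is active, because $W$ is separating. So for large $\Lambda$, all preactivations in group $i$ are negative on $x_j$.

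*Layers $3,\dots,L-1$.* Unit $(i,k)$ receives from its predecessor $(i,k)$ the weight $g_i$ if $k=0$, and the weight $1$ otherwise. It receives $0$ from the rest of group $i$ and $-1$ from all other groups. By induction, on $x_i$ the preactivations are positive in group $i$ and negative in all other groups.

*Output layer.* Let $\tilde y_i=y_i-\xi^2\|h_i\|\mathbf 1$, where $\mathbf 1$ is the all-ones vector. The column of $W_L$ at unit $(i,0)$ is $\tilde y_i/(g_i^{L-2}\|h_i\|)$. For $k\ge1$, the column at unit $(i,k)$ is $\xi$ times the $k$-th standard basis vector.

Then $f(x_i)=\tilde y_i+\xi^2\|h_i\|\mathbf 1=y_i$. The weights $-\Lambda$ of group $i$ come from units inactive on $x_i$, so they do not enter $B_i^1$. Therefore
$$B_i^1=\frac{\tilde y_i\hat h_i^T}{\|h_i\|}+E_i+\xi^2\mathbf 1\hat h_i^T=B_i.$$
For $2\le l\le L-1$,
$$\|B_i^l\|_F^2=\frac{\|\tilde y_i\|^2}{g_i^{2(l-1)}\|h_i\|^2}+N\xi^2,\qquad \|x_i^{l+1}\|^2=\big(g_i^{2(l-1)}+N\xi^2\big)\|h_i\|^2.$$
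These expressions do not involve $\Lambda$. As $\xi\to0$, each term $l=2,\dots,L-1$ in (1) tends to $\|y_i\|^2/g_i^2=q_i$. The term $l=L$ tends to $Ng_i^{2(L-2)}\|h_i\|^2=q_i$. Thus $s_i$ tends to the right-hand side of (3).

If all $E_i$ vanish, omit the units with $k\ge1$ and put $\xi=0$. Equality in (3) is then exact. ∎

## Appendix E. Proof of Theorem 4.2

We first express Proposition 4.1 in terms of input Jacobians.

**Lemma E.1.** *Assume the hypotheses of Theorem 4.2. Let $A$ be a positive definite $M\times M$ matrix. Let $w$ either be zero or satisfy $w\cdot x_i\ne0$ for all $i$, and put $G_i=A+\mathbf 1_{\{w\cdot x_i>0\}}ww^T$. For any matrices $J_i$ with $J_ix_i=y_i$ and any $\varepsilon>0$, some interpolation solution has these input Jacobians and satisfies*
$$L(1+\Delta)\le\frac1n\sum_i\Big[\operatorname{Tr}(J_iG_i^{-1}J_i^T)+(L-1)(x_i^TG_ix_i)^{1/(L-1)}\Big]+\varepsilon.\tag{13}$$

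*Proof.* For $i\ne j$, the vector $v=x_j-x_i$ satisfies $v\cdot x_j>0>v\cdot x_i$. Perturb these vectors slightly so that none is orthogonal to an input. Use them as the rows of a matrix $V$, scaled so that $A-V^TV$ is positive definite. Let $U=O(A-V^TV)^{1/2}$, where $O$ is a generic orthogonal matrix, so that no entry of any $Ux_i$ vanishes.

With $m=N^{1/L}$, let $W$ be $m^{-1/2}$ times the vertical stack of $V,-V,U,-U$ and, if $w\neq0$, the row $w^T$. Let $P_i$ be its activation mask on $x_i$. Exactly one row of each opposite pair is active, so $W^TP_iW=G_i/m$. In particular $h_i\neq0$, and $W$ is separating.

Set $B_i=mJ_iG_i^{-1}W^TP_i$. Then $B_iW=J_i$ and $B_ih_i=y_i$. Moreover,
$$\|B_i\|_F^2=m\operatorname{Tr}(J_iG_i^{-1}J_i^T),\qquad N\|h_i\|^2=m^{L-1}x_i^TG_ix_i.$$
Apply Proposition 4.1 and use $S/m=L(1+\Delta)$. ∎

**Part 1.** Take $A=I$, $w=0$ and $J_i=y_ix_i^T$. In the proof above, $B_i=my_ih_i^T$ and $\|h_i\|^2=1/m$. Hence $E_i=0$, and (13) holds with $\varepsilon=0$. Its right-hand side is $L$, so $\Delta=0$. This solution has $\mathrm{MLS}=1$.

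**Parts 2 and 3.** The upper bound is Theorem 3.6 with $p=p_*$.

For the lower bounds, let $u_0$ attain $p_*$ and put $Z=\{i:u_0\cdot x_i\le0\}$. Comparing $u_0$ with $-u_0$ shows that $p_*\le\frac12$, so $Z$ is nonempty. The function $u\mapsto\max_{i\in Z}u\cdot x_i$ is continuous on the unit sphere, which is connected. It is nonpositive at $u_0$ and positive at any $x_i$ with $i\in Z$. It therefore vanishes at some unit vector $u$. For this $u$, at most $np_*$ inputs have $u\cdot x_i>0$, and some input $x_j$ has $u\cdot x_j=0$.

Let $t\ge1$ and $\gamma>0$. Take $A=I$ and
$$J_j=y_j(x_j+\gamma u)^T,\qquad J_i=y_ix_i^T\quad(i\ne j).$$
Then $\mathrm{MLS}\ge\gamma/n$. Let $w$ tend to $\sqrt{t-1}\,u$ through vectors that are orthogonal to no input and satisfy $w\cdot x_j>0$. The terms in (13) behave as follows.

- For $i\ne j$, the trace is at most $1$, because $G_i\succeq I$.
- For $i=j$, the trace tends to $1+\gamma^2/t$.
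- The quantity $x_i^TG_ix_i$ tends to $1+(t-1)\phi(u\cdot x_i)^2$. This limit is at most $t$, and it equals $1$ for all but at most $np_*$ indices.

So these Jacobians are realized with $\Delta\le\delta$ whenever
$$p_*(L-1)\big(t^{1/(L-1)}-1\big)+\frac{\gamma^2}{nt}<L\delta.\tag{14}$$
If $p_*=0$ and $\delta>0$, every $\gamma$ satisfies (14) for large $t$. This proves part 3.

Now let $p_*>0$ and $a=1+\delta/p_*$. If $a^{L-1}<2$, then $a^{L/2}<2$, and the solution from part 1 gives the lower bound. Otherwise $\delta>0$, and we choose
$$t=a^{L-1}/2,\qquad \gamma^2=np_*a^L/4.$$
Since $2^{-v}\le1-v/2$ for $0\le v\le1$, we have $(L-1)t^{1/(L-1)}\le(L-1)a-a/2$. Also $\gamma^2/(nt)=p_*a/2$. The left-hand side of (14) is thus at most $p_*(L-1)(a-1)=(L-1)\delta<L\delta$. Finally, $\gamma/n=\frac12\sqrt{p_*/n}\,a^{L/2}$, which proves part 2.

**Part 4.** The matrix $\frac1n\sum_ix_ix_i^T$ has trace $1$. So there is a unit vector $u$ for which $\omega_i=u\cdot x_i$ satisfies $\frac1n\sum_i\omega_i^2\le1/M$. For $\lambda,\gamma>0$, take
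$$w=0,\qquad A=\lambda\big(I+(M-1)uu^T\big),\qquad J_i=y_iv_i^T,\qquad v_i=(1-\gamma\omega_i)x_i+\gamma u.$$
Then $v_i\cdot x_i=1$ and $\frac1n\sum_ix_i^TAx_i\le2\lambda$. By the triangle inequality,
$$(\lambda\,v_i^TA^{-1}v_i)^{1/2}\le1+\gamma|\omega_i|+\gamma/\sqrt M.$$
The root mean square of the right-hand side is at most $K=1+2\gamma/\sqrt M$. By Jensen's inequality, the average in (13) is at most
$$K^2/\lambda+(L-1)(2\lambda)^{1/(L-1)}.$$
Choosing $\lambda$ with $K^2/\lambda=(2\lambda)^{1/(L-1)}$ makes this equal to $L(2K^2)^{1/L}$.

Let $Q=(1+\delta)^{L/2}\ge\sqrt8$ and $\gamma=\sqrt M\,Q/6$. Then $K\le(1/\sqrt8+1/3)Q<Q/\sqrt2$, so Lemma E.1 gives a solution with $\Delta\le\delta$. Since $\|v_i\|\ge\gamma\sqrt{1-\omega_i^2}\ge\gamma(1-\omega_i^2)$, this solution has
$$\mathrm{MLS}\ge\gamma(1-1/M)\ge\sqrt M\,Q/12.$$

**Part 5.** Let $\beta=L\delta/2\le1$. Take $A=I$, $w=0$ and
$$J_i=y_ix_i^T+\sqrt{\beta/(N-1)}\;Q_i,$$
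where $Q_i$ is a partial isometry from an $(N-1)$-dimensional subspace of $x_i^\perp$ onto $y_i^\perp$. The average in (13) is $L+\beta<L(1+\delta)$, so these Jacobians are realized with $\Delta\le\delta$.

Each $J_i$ has one singular value equal to $1$ and $N-1$ singular values equal to $\sqrt{\beta/(N-1)}$. This gives the stated LVR, and
$$D=\frac{(1+\beta)^2}{1+\beta^2/(N-1)}\ge1+\beta .\qquad ∎$$
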